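# ENTROPY WEIGHTS UNDER POWER TAILS: EXACT LIMITS WITH MANY MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The information theoretic estimator of a stochastic discount factor is justified for bounded data, but it is applied to large cross sections of heavy tailed returns. We determine what it then estimates. Suppose returns are elliptical with tail index $\nu>2$, and the number of assets $K$ diverges more slowly than the sample size $n$. The estimator recovers exactly the fraction $\nu/(\nu+2)$ of the maximal squared Sharpe ratio, however large $n/K$ is. It prices a payoff at its sample mean plus an explicit premium that depends only on the behavior of the payoff at infinity. With the usual $\ell_1$-penalty, the fraction rises to one as $K$ passes $n/\log n$, even if the added assets are useless. For the Cressie-Read criterion with dual exponent $p\neq\nu$, the fraction is $\{1+2(1/\nu-1/p)_+\}^{-1}$. We apply the results to entropy balancing and to two-pass regressions.

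## 1. INTRODUCTION

1.1. **Motivation.** Qiu and Otsu (hereafter QO; we refer to the working paper version of Qiu and Otsu, 2022) study a positive weight function $\omega$ that is known only through multiplicative moment conditions. In their empirical work, the model and the parameter take the form

$$\mathbb E[\omega(X)X]=0,\qquad \mathbb E[\omega(X)]=1,\qquad \theta=\mathbb E[\omega(X)h(X,Y)],\tag{1}$$

where $X$ is a $K$-vector. They estimate $\omega$ by an information projection proportional to $\exp(\lambda'X)$, and add an $\ell_1$-penalty when $K$ is large.

Their theory takes $X$ to be bounded. Their data are returns on 10 to 425 equity portfolios, and returns are commonly modeled with power tails (Gabaix, 2009). Under a multivariate $t$ law, for instance, $\mathbb E[\exp(\lambda'X)]=\infty$ for every $\lambda\ne0$, so the population projection does not exist. The sample problem nevertheless has a solution. This paper asks what that solution estimates when there are many moment conditions, and whether the penalty changes the answer.

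**Example 1** (Stochastic discount factor)**.** Let $X$ be excess returns with mean $\mu$ and variance $\Sigma$, so that $\omega$ is a stochastic discount factor (SDF). The maximal Sharpe ratio is $\kappa=(\mu'\Sigma^{-1}\mu)^{1/2}$, and the portfolio $\lambda$ attains the fraction

$$R^2(\lambda)=\frac{(\lambda'\mu)^2}{\kappa^2\,\lambda'\Sigma\lambda}$$

of its square. This is also the population GLS cross sectional $R^2$ of QO's out-of-sample SDF (Section 5). Since it ignores the scale of $\lambda$, one might expect it to tend to one even when the weights degenerate. □

**Example 2** (Covariate balancing)**.** Let $X$ be the covariates of a control unit, centered at the treated mean. The unpenalized estimator is then entropy balancing (Hainmueller, 2012), and $\theta$ is a counterfactual mean. The question is how much confounding exact balance removes. □

1.2. **Methodology.** We study the estimator of QO's Section 5.1:

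$$\hat\lambda\in\arg\min_\lambda\ \mathbb E_n[e^{\lambda'X}]+\alpha\|\lambda\|_1,\qquad \hat\omega(x)=\frac{e^{\hat\lambda'x}}{\mathbb E_n[e^{\hat\lambda'X}]},\qquad \hat\theta=\mathbb E_n[\hat\omega(X)h(X,Y)].\tag{2}$$

Here $\alpha=0$ in the low dimensional case. There is no pseudo-true value around which to expand. Instead we rescale $\lambda$ so that the exponential loss acts as a hard bound on the worst portfolio loss in the sample, and we solve the resulting problem by Gaussian comparison.

The intuition is that about $K$ extreme observations determine the $K$ coefficients. Under a power tail, a longer sample makes these observations larger but leaves their relative sizes unchanged. Hence the error in the direction of $\hat\lambda$ does not shrink.

Sections 2 and 3 treat the low and high dimensional cases. Sections 4 and 5 return to the two examples. Proofs are in the Appendix.

1.3. **Related literature.** That an information projection may fail to exist is classical (Csiszár, 1975). Chen, Hansen and Hansen (2020) show that some divergence bounds collapse to zero under unbounded moment functions. Schennach (2007) shows that empirical likelihood is irregular under misspecification with such functions, while exponential tilting remains regular under exponential moment conditions. The closest sample result we know is Ghosh and Chaudhuri (2019). For one misspecified constraint, they show that empirical likelihood puts an exceptional weight on one extreme observation. Degeneracy of the weights is therefore to be expected. Our contribution is the exact limit with a growing number of constraints, including the direction of $\hat\lambda$, the prices, and the effect of the penalty.

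Our main tool is the inequality of Gordon (1988), in the convex form due to Thrampoulidis, Oymak and Hassibi (2014), who build on work of Stojnic. Describing a lasso through a Gaussian denoising problem and Lipschitz test functions follows Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023). Elliptical designs with $K$ proportional to $n$ are studied by El Karoui (2010) and, with the replica method, by Adomaityte et al. (2023). The errors in those two papers vanish as $K/n\to0$, whereas ours persists.

Our rescaled problem resembles the maximal loss portfolio of Kondor, Pafka and Nagy (2007). For the value of random linear programs with independent entries, see Abdalla, Vershynin and Zou (2026). Liao et al. (2023) find that noise predictors can regularize least squares forecasts, and Corollary 1 has a similar flavor.

**Notation.** $\mathbb E_n$ is the sample mean, $|\cdot|$ is the Euclidean norm, and "w.p.a.1" means with probability approaching one. Let $G\sim N(0,1)$, $\xi\sim N(0,I_K)$ and $m_j=\mathbb E[G_+^j]$, so that $m_{j+2}=(j+1)m_j$. Dependence on $n$ is suppressed. Statements about a minimizer hold for all minimizers.

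## 2. Low dimensional case

In this section $\alpha=0$.

**Condition D.** $X_i=\mu+V_i\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite and the $Z_i$ are independent $N(0,I_K)$. The sequence $\{V_i\}$ is positive, strictly stationary and independent of $\{Z_i\}$, and its law does not depend on $n$. Moreover:

- $\mathbb E[V^2]=1$, and $\mathbb P\{V>v\}$ is regularly varying with index $-\nu$ for some $\nu>2$.
- The maximal correlations between $V_1$ and $V_{1+j}$ are summable over $j$.
- $K\to\infty$, and $\kappa$ is bounded and bounded away from zero.

This covers independent multivariate $t$ data with $\nu$ degrees of freedom. It allows persistent volatility and any factor structure in $\Sigma$.

The model (1) is correctly specified under Condition D. With $S=-\mu'\Sigma^{-1}(X-\mu)/\kappa$, it is solved by

$$\omega_0(X)=1+\kappa\,\frac{\mathbb I\{S>2\kappa\}-\mathbb P\{S>2\kappa\}}{\mathbb E[S\,\mathbb I\{S>2\kappa\}]},\tag{3}$$

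which is bounded and at least $1/2$. QO's support and approximation conditions fail, so our results do not contradict their theorems.

Let $u_*=-\Sigma^{-1/2}\mu/\kappa$ be the efficient direction, and let $c=\sqrt{2/(\nu+2)}$. For a sequence $k=o(n)$, define

$$b=\inf\{v:nm_\nu\mathbb P\{V>v\}\le k\},\qquad L=\log\frac n{kb},\qquad\sigma=\frac Lb.\tag{4}$$

Regular variation gives $b\to\infty$, $n/k=b^{\nu+o(1)}$, $L\to\infty$ and $\sigma\to0$. In this section we set

$$k=K,\qquad a=\sqrt{\nu/(\nu+2)},\qquad\bar u=au_*+c\,\xi/\sqrt K.$$

**Theorem 1.** Suppose Condition D holds and $K/n\to0$. Then $\hat\lambda$ exists w.p.a.1, and for every sequence of 1-Lipschitz functions $f:\mathbb R^K\to\mathbb R$,

$$f(\Sigma^{1/2}\hat\lambda/\sigma)-\mathbb E[f(\bar u)]\xrightarrow{p}0.\tag{5}$$

In particular, $\hat\lambda'\Sigma\hat\lambda/\sigma^2\xrightarrow{p}1$ and

$$R^2(\hat\lambda)\xrightarrow{p}\frac\nu{\nu+2}.$$

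The limit does not depend on $\Sigma$, on $\kappa$, or on how slowly $K$ grows. With cubic tails, two fifths of the variance of the estimated portfolio is noise in the limit.

We next consider payoffs that grow at most linearly in finitely many portfolio returns.

**Condition P.** Let $W=\Gamma'(X-\mu)$, where $\Gamma$ is a nonrandom $K\times d$ matrix, $d$ is fixed, and $\Gamma'\Sigma\Gamma=I_d$. Let $H:\mathbb R^d\to\mathbb R$ be a fixed continuous function that is positively homogeneous of degree one. For each $\delta>0$ there is $C_\delta$, free of $n$, such that $|h(X,Y)-H(W)|\le\delta|W|+C_\delta$.

Put $\gamma=-\Gamma'\mu/\kappa$. Let $U\sim N(0,I_d)$ be jointly normal with $G$, with $\mathbb E[GU]=a\gamma$.

**Theorem 2.** Under the assumptions of Theorem 1,

$$\sigma^{-1}\mathbb E_n[\hat\omega\log\hat\omega]=\frac{\kappa\nu}{a(\nu+2)}+o_p(1),\qquad\mathbb E_n|\hat\omega-1|\xrightarrow{p}0.\tag{6}$$

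If Condition P also holds, then

$$\hat\theta=\mathbb E_n[h(X,Y)]+\frac{\kappa}{a\,m_{\nu+2}}\mathbb E[G_+^{\nu+1}H(U)]+o_p(1).\tag{7}$$

Bounded payoffs thus receive no risk adjustment, while an option receives a premium that does not depend on its strike. For example, take $\nu=4$ and a portfolio with mean zero and variance one. Every call on it is priced about $0.21\kappa$ above its mean payoff, however far out of the money its fixed strike is. The premium in (7) has a power kernel whose exponent comes from the tail of the data.

These effects are caused by the choice of divergence. For $p\ge2$, let

$$\hat\lambda_p\in\arg\min_\lambda\mathbb E_n[(1+\lambda'X)_+^p].$$

This is the dual of minimizing $\mathbb E_n[\omega^{p/(p-1)}]$ over nonnegative weights that satisfy (1) in the sample (cf. Almeida and Garcia, 2017). The case $p=2$ is the nonnegative SDF of Hansen and Jagannathan (1991), and entropy corresponds to $p\to\infty$.

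**Theorem 3.** Suppose Condition D holds and $K/n\to0$. In each of the following cases, $\hat\lambda_p$ exists w.p.a.1.

**(i):** If $\mathbb E[V^p]<\infty$, in particular if $p<\nu$, then $R^2(\hat\lambda_p)\xrightarrow{p}1$.

**(ii):** If $p>\nu$, then $R^2(\hat\lambda_p)\xrightarrow{p}(1+2/\nu-2/p)^{-1}$.

So the data do reveal the efficient direction, and the tail index is the exact threshold for recovering it within this family. The boundary case $p=\nu$ with $\mathbb E[V^\nu]=\infty$ is not covered.

## 3. High dimensional case

We now allow $\alpha>0$ and $K>n$. The answer is expressed through a lasso fitted to pure noise. Let $N(u)=\|\Sigma^{-1/2}u\|_1$, and for $z\ge0$ define

$$\eta_z=\arg\min_u\ \tfrac12|\xi-u|^2+zN(u),\qquad D(z)=\mathbb E|\eta_z|^2,\qquad k(z)=D(z)+z\,\mathbb E[N(\eta_z)].$$

The number $k(z)$ is the expected number of variables this lasso selects (see the proof of Lemma 3). Choose $z$ to solve

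$$\kappa^2z^2=\alpha^2\{(1+\nu/2)k(z)-D(z)\}.\tag{8}$$

Both $D(z)$ and $\mathbb E[N(\eta_z)]$ are positive, continuous and nonincreasing. Hence the term in braces, divided by $z^2$, decreases strictly from infinity to zero, and the solution is unique. At this solution, set

$$k=k(z),\qquad q=D(z)/k\in(0,1],\qquad a=\sqrt{1-c^2q},\qquad\bar u=au_*+c\,\eta_z/\sqrt k,\tag{9}$$

and define $b,L,\sigma$ by (4).

**Condition H.** $k/n\to0$, $k/\log K\to\infty$, and $\alpha\|\Sigma^{-1}\mu\|_1\to0$.

The last requirement is a weak form of sparsity of the efficient portfolio. No compatibility condition is needed.

**Theorem 4.** Suppose Conditions D and H hold, and use the definitions (9).

**(i):** $\hat\lambda$ exists w.p.a.1, (5) holds, and

$$R^2(\hat\lambda)=1-\frac{2q}{\nu+2}+o_p(1).$$

**(ii):** (6) holds, and so does (7) under Condition P.

For $\alpha=0$ we have $z=0$, $k=K$ and $q=1$, which gives Theorems 1 and 2. In general the penalty multiplies the loss in $R^2$ by $q$. The next result locates the transition.

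**Corollary 1.** Suppose Condition D holds, the eigenvalues of $\Sigma$ are bounded and bounded away from zero, and $\alpha\|\Sigma^{-1}\mu\|_1\to0$.

**(i):** If $\alpha^2K\to0$ and $K/n\to0$, then $R^2(\hat\lambda)\xrightarrow{p}\nu/(\nu+2)$.

**(ii):** If $\Sigma=I_K$, $\alpha^2K/\kappa^2\to\chi\in(0,\infty)$ and $K/n\to0$, then $R^2(\hat\lambda)\xrightarrow{p}1-2q(z)/(\nu+2)$. Here $q(z)=\mathbb E[(G-z)^2\mid G>z]$, and $z$ solves

$$z^2=\chi\,\mathbb P\{|G|>z\}\{1+\nu/2-q(z)\}.$$

**(iii):** If $\alpha^2K\to\infty$, $\log(\alpha^2K)=o(n\alpha^2)$ and $\alpha^2\log K=O(1)$, then $R^2(\hat\lambda)\xrightarrow{p}1$.

QO recommend $\alpha\propto\sqrt{\log K/n}$. For that choice, part (i) applies when $K\ll n/\log n$, and part (iii) applies when $n/\log n\ll K\le n^{1+o(1)}$. With a slightly larger penalty, part (iii) allows $\log K=o(\sqrt n)$.

For example, let $\Sigma=I_K$ and $\mu=(\kappa,0,\ldots,0)'$, so that only the first asset is worth holding. Adding enough useless assets raises the limit of $R^2$ from $\nu/(\nu+2)$ to one. The weights, however, still degenerate as in (6).

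## 4. Theoretical application: Treatment effect

Consider independent random samples of $n$ control units and $n_1\asymp n$ treated units. Normalize the population mean of the treated covariates to zero. Let $\bar X_1$ and $\bar Y_1$ be the treated sample means, and let $\mathbb E_n$ average over the controls. Compute $\hat\omega$ from (2) with $\alpha=0$ and with $X_i-\bar X_1$ in place of $X_i$. The entropy balancing estimator of the effect on the treated is $\hat\tau=\bar Y_1-\mathbb E_n[\hat\omega Y]$.

**Corollary 2.** Suppose the control covariates satisfy Condition D with $K/n\to0$. Suppose also that the outcome, and the density of the treated covariate law with respect to the control law, are bounded uniformly in $n$. Then w.p.a.1 the weights balance all $K$ covariate means exactly, and yet

$$\hat\tau-(\bar Y_1-\mathbb E_n[Y])\xrightarrow{p}0.$$

For a binary outcome, the estimator is therefore asymptotically the raw difference in means. For instance, fix $\kappa$, let the density be (3), and let both potential outcomes equal $\mathbb I\{S>2\kappa\}$. Unconfoundedness and strict overlap hold and the effect is zero, but $\hat\tau$ has a positive limit.

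## 5. Theoretical application: Stochastic discount factor

QO normalize their SDF within test blocks of twelve months and use it as the factor in a two-pass regression. Let $X_1^o,\ldots,X_T^o$, with $T\ge2$, be a block that follows Condition D and is independent of the training sample. The factor is

$$e^{\hat\lambda'X_1^o}\Big/\Big(T^{-1}\sum_{t=1}^Te^{\hat\lambda'X_t^o}\Big).$$

Given $\hat\lambda$, regress $\mu$ on the population betas of $X_1^o$ with respect to this factor. Let $R^2_{\rm GLS}$ refer to the regression with weight $\Sigma^{-1}$ and no intercept. Let $R^2_{\rm OLS}$ refer to ordinary least squares with an intercept, the regression that QO run. Let $M$ be the $K\times K$ centering matrix.

**Corollary 3.** Under the assumptions of Theorem 1, $R^2_{\rm GLS}\xrightarrow{p}\nu/(\nu+2)$. Suppose also that $M\mu\neq0$ and that the largest eigenvalue of $M\Sigma M$ is $O(|M\mu|^2+\mathrm{tr}(M\Sigma)/K)$. Then

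$$R^2_{\rm OLS}=\frac{|M\mu|^2}{|M\mu|^2+2\kappa^2\,\mathrm{tr}(M\Sigma)/(\nu K)}+o_p(1).$$

In a one-factor market with dispersed loadings, $|M\mu|^2\asymp K$ and $\mathrm{tr}(M\Sigma)\asymp K$. Then $R^2_{\rm OLS}\xrightarrow{p}1$, so the OLS regression does not detect the loss. This agrees with the case for GLS made by Lewellen, Nagel and Shanken (2010).

All our results are limits in an elliptical model. The approach to the limit involves $1/\log(n/k)$ and may be slow. We make no claim about numerical accuracy at QO's sample size of 360.

## Appendix A. Proofs for the entropy estimator

**Notation.** It suffices to prove Theorem 4 with $\alpha\ge0$. By passing to subsequences, assume that $\kappa$, $q$ and $\gamma$ converge. We do not distinguish these sequences from their limits where the difference contributes $o(1)$. Write $\eta=\eta_z$, and put

$$B=\kappa/a,\qquad J_0=-B(1-c^2)<0.$$

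Equation (8) and the first order condition for $\eta$ give

$$\alpha\sqrt k=cBz,\qquad\xi'u\le\eta'u+zN(u)\ \text{ for all }u,\text{ with equality at }u=\eta.\tag{10}$$

Let $Z$ be the matrix with rows $Z_i'$, and let $r_i=b/V_i$. Let $g\sim N(0,I_n)$, with $g$, $\xi$ and the data independent. For $u\in\mathbb R^K$ and $t\in\mathbb R^n$, define

$$\ell(x)=\frac{e^{Lx}-1-Lx}{Le^L},\qquad A(t)=\frac1k\sum_{i=1}^n\ell(t_i/r_i),\qquad J(u,t)=A(t)-\kappa u_*'u+\alpha N(u).$$

These functions are convex, and $A\ge0$. Let $\mathcal U=\{u:|u|\le2,\ \alpha N(u)\le3\kappa\}$. For $u\in\mathcal U$,

$$A(t)+\alpha N(u)\le J(u,t)+2\kappa.\tag{11}$$

Finally, let $F=\Sigma^{1/2}\Gamma$, so that $F'F=I_d$ and $F'u_*=\gamma$. Put $H_i=H(F'Z_i)$ and $\mathbf H=(H_1,\ldots,H_n)'$. Then $H(W_i)=V_iH_i$.

A.1. **Proof of Theorems 1 and 4 (i).** Write $\lambda=\sigma\Sigma^{-1/2}u$, so that $\lambda'X_i=\sigma(-\kappa u_*'u+V_iZ_i'u)$. By (4),

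$$\mathbb E_n[e^{\sigma Vt}]=1+\sigma\{\mathbb E_n[Vt]+A(t)\}.\tag{12}$$

The vector $\mathbb E_n[VZ]$ equals $(\mathbb E_n[V^2]/n)^{1/2}$ times a standard normal vector. Apply (10) to that normal vector. Since $D(z)\le k$ and $zN(u)=O(\sqrt k)$ on the symmetric set $\mathcal U$,

$$\sup_{u\in\mathcal U}|\mathbb E_n[VZ]'u|=O_p(\sqrt{k/n})=o_p(1).\tag{13}$$

Let $\Phi(u)=\sigma^{-1}\{\mathbb E_n[e^{\lambda'X}]+\alpha\|\lambda\|_1-1\}$. By (12), (13) and $\sigma\to0$,

$$\sup_{u\in\mathcal U}\frac{|\Phi(u)-J(u,Zu)|}{1+A(Zu)}\xrightarrow{p}0.\tag{14}$$

Let $\hat u$ minimize $\Phi$ over $\mathcal U$. Lemma 4 with $\beta=0$ and $s\uparrow1$, together with (11) and (14), gives $\Phi(\hat u)\le J_0+o_p(1)$. By (11) and (14) again, $J(\hat u,Z\hat u)=\Phi(\hat u)+o_p(1)$. Lemma 5 now yields

$$\Phi(\hat u)=J_0+o_p(1),\qquad f(\hat u)-\mathbb E[f(\bar u)]\xrightarrow{p}0.\tag{15}$$

Taking $f(u)=|u|$ and $f(u)=u_*'u$, and using Lemma 3, we get $|\hat u|\xrightarrow{p}1$ and $u_*'\hat u\xrightarrow{p}a$. Also $\alpha N(\hat u)\le2\kappa$ w.p.a.1 by (11). Thus w.p.a.1 all minimizers over $\mathcal U$ are interior points. By convexity they are exactly the global minimizers. The conclusion follows from $R^2(\hat\lambda)=(u_*'\hat u)^2/|\hat u|^2$.

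A.2. **Proof of Theorems 2 and 4 (ii).** Let

$$\hat S=\mathbb E_n[e^{\hat\lambda'X}]=1+\sigma\{\Phi(\hat u)-\alpha N(\hat u)\}=1+O_p(\sigma).$$

The first order condition of (2) implies

$$\lambda'\mathbb E_n[\hat\omega X]\ge-\alpha\|\lambda\|_1/\hat S\ \text{ for all }\lambda,\text{ with equality at }\hat\lambda.\tag{16}$$

Hence, by (15),

$$\mathbb E_n[\hat\omega\log\hat\omega]=-\sigma\alpha N(\hat u)/\hat S-\log\hat S=\sigma\{-J_0+o_p(1)\}.$$

This and Pinsker's inequality give (6).

For any numbers $y_i$, Jensen's inequality gives $\mathbb E_n[\hat\omega y]\le\mathbb E_n[\hat\omega\log\hat\omega]+\log\mathbb E_n[e^y]$. Take $y_i=\lambda'X_i+\sigma s\beta V_iH_i$, where $\lambda$ corresponds to the point $u$ supplied by Lemma 4. Use (12), (13), (16) and $\log(1+x)\le x$, and divide by $\sigma$. We obtain

$$s\beta\,\mathbb E_n[(\hat\omega-1)H(W)]\le-J_0+J(u,Zu+s\beta\mathbf H)+o_p(1)\le(s-1)J_0+\delta+o_p(1).$$

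For small fixed $\beta$, let $\delta\downarrow0$, and let $s$ increase to

$$s(\beta)=\left\{\frac{m_{\nu+2}}{\mathbb E[(G+\beta H(U))_+^{\nu+2}]}\right\}^{1/\nu}=1-\beta\,\frac{\nu+2}\nu\,\frac{\mathbb E[G_+^{\nu+1}H(U)]}{m_{\nu+2}}+o(\beta).$$

Recall that $J_0=-B\nu/(\nu+2)$. Letting $\beta\to0$ from each side gives

$$\mathbb E_n[(\hat\omega-1)H(W)]\xrightarrow{p}B\,\mathbb E[G_+^{\nu+1}H(U)]/m_{\nu+2}.$$

The case $H(w)=|w|$ shows that $\mathbb E_n[\hat\omega|W|]=O_p(1)$. By Condition P,

$$|\mathbb E_n[(\hat\omega-1)\{h-H(W)\}]|\le\delta\,\mathbb E_n[(\hat\omega+1)|W|]+C_\delta\mathbb E_n|\hat\omega-1|.$$

Since $\delta$ is arbitrary, (7) follows.

A.3. **Proofs of corollaries.**

**Proof of Corollary 1.** We verify Condition H and compute $q$. The vector $\xi-\eta_z$ is the projection of $\xi$ on $z\Sigma^{-1/2}[-1,1]^K$. Also $D(z)\le k(z)=\mathbb E[\xi'\eta_z]\le K$.

(i) By (8), $z\to0$. Since $|\xi-\eta_z|=O(z\sqrt K)$, we get $D(z)/K\to1$. Hence $k/K\to1$ and $q\to1$.

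(ii) Here $\eta_z$ is soft thresholding, so $k(z)=K\,\mathbb P\{|G|>z\}$ and $D(z)=k(z)q(z)$. The root of (8) converges to the stated root, and $k\asymp K$.

(iii) By the eigenvalue bounds, uniformly in $z$,

$$D(z)\asymp\sum_{j=1}^K\mathbb E[(\Sigma_{jj}^{1/2}|G|-z)_+^2].\tag{17}$$

By (8), $\kappa^2z^2\ge\alpha^2D(z)$, so $\alpha^2K\to\infty$ forces $z\to\infty$. Next, $|\eta_z|^2/2=\max_u\{\xi'u-|u|^2/2-zN(u)\}$, so $D$ is convex with derivative $-2\mathbb E[N(\eta_z)]$. Therefore

$$D(z)-D(z+1)\le2\mathbb E[N(\eta_z)]\le D(z-1).$$

By (17), $D(z+1)/D(z)\to0$. The left inequality then gives $q\le4/z$ for large $n$, so $q\to0$.

By (10), $k\asymp z^2/\alpha^2$, so $k/\log K\to\infty$. The right inequality and (17) give $k=O(Ke^{-c_1z^2})$ for some $c_1>0$. Thus $z^2=O(\log(\alpha^2K))$, and $k/n\to0$.

**Proof of Corollary 2.** The bound on the density gives $\mathbb E|\Sigma^{-1/2}\bar X_1|^2=O(K/n)$. So Theorems 1 and 2 apply conditionally on the treated sample, with $\mu-\bar X_1$ in place of $\mu$. Exact balance is the first order condition. The last claim follows from (6) and boundedness of $Y$.

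**Proof of Corollary 3.** Fix $\lambda=\hat\lambda\ne0$. Given all $V_t^o$ and $\lambda'X_t^o$, the mean of $X_1^o-\mu$ is $\Sigma\lambda\,\lambda'(X_1^o-\mu)/\lambda'\Sigma\lambda$. The betas are therefore a multiple of $\Sigma\lambda$. The multiple is positive, because the factor increases in $\lambda'(X_1^o-\mu)$, which has mean zero given the scales and the other returns. Hence $R^2_{\rm GLS}=R^2(\hat\lambda)$.

Let $\Delta^2=|M\mu|^2+\mathrm{tr}(M\Sigma)/K$. Then $R^2_{\rm OLS}=f_1(\hat u)^2/f_2(\hat u)^2$, where

$$f_1(u)=\frac{\mu'M\Sigma^{1/2}u}{|M\mu|\Delta},\qquad f_2(u)=\frac{|M\Sigma^{1/2}u|}\Delta.$$

Both functions have bounded Lipschitz constants, so $\mathrm{Var}(f_2(\bar u))\to0$. Moreover,

$$\mathbb E[f_1(\bar u)]=-\frac{a|M\mu|}{\kappa\Delta},\qquad\mathbb E[f_2(\bar u)^2]=\frac{a^2|M\mu|^2/\kappa^2+c^2\mathrm{tr}(M\Sigma)/K}{\Delta^2}\asymp1.$$

Apply (5) and $c^2/a^2=2/\nu$.

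### A.4. **Lemmas.**

Lemmas 2-5 assume Conditions D and H.

**Lemma 1.** Let $Q$ be an orthogonal projection on $\mathbb R^K$, and let $\mathcal D\subset\mathbb R^K\times\mathbb R^n$ be closed and nonrandom. Let $E_1$ be the event that some $(u,t)\in\mathcal D$ satisfies $t=ZQu$. Let $E_2$ be the event that some $(u,t)\in\mathcal D$ satisfies

$$\big|t-|Qu|g\big|\le\xi'Qu.\tag{18}$$

Then $\mathbb P(E_1)\le2\mathbb P(E_2)$. If $\mathcal D$ is convex, then also $\mathbb P(E_1^c)\le2\mathbb P(E_2^c)$.

**Lemma 2.** For each $n$, let $\zeta_1,\ldots,\zeta_n$ be i.i.d. and independent of $\{V_i\}$. Suppose each moment of $|\zeta_1|$ is bounded in $n$, and $\zeta_1\xrightarrow{d}\zeta$.

**(i):** Let $\varphi$ be continuous on $(0,\infty)\times\mathbb R$, with $0\le\varphi(r,y)\le C(1+|y|)^C\min\{1,r^{-p}\}$ for some $p>\nu$. Then

$$\frac1k\sum_{i=1}^n\varphi(r_i,\zeta_i)\xrightarrow{p}\frac\nu{m_\nu}\int_0^\infty\mathbb E[\varphi(r,\zeta)]r^{\nu-1}dr.$$

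The limit is unchanged if the sum is restricted to $r_i\le\bar r_n$, where $\bar r_n\to\infty$. In particular,

$$\frac1k\sum_{i=1}^n(\zeta_i-r_i)_+^2\xrightarrow{p}c^2\,\mathbb E[\zeta_+^{\nu+2}]/m_{\nu+2}.\tag{19}$$

**(ii):** If $t_i=\min\{\zeta_i,r_i\}$, then $A(t)\xrightarrow{p}0$.

**Lemma 3.** We have $\xi'\eta/k\xrightarrow{p}1$, $|\eta|^2/k\xrightarrow{p}q$ and $zN(\eta)/k\xrightarrow{p}1-q$. For every 1-Lipschitz $f$, $\mathrm{Var}(f(\bar u))\le1/k$. Moreover, $|\bar u|\xrightarrow{p}1$, $u_*'\bar u\xrightarrow{p}a$ and $F'\bar u\xrightarrow{p}a\gamma$.

**Lemma 4.** Fix $\delta>0$, $\beta\in\mathbb R$ and $s\in(0,2)$ such that $s^\nu\mathbb E[(G+\beta H(U))_+^{\nu+2}]<m_{\nu+2}$. Then w.p.a.1 some $u\in\mathcal U$ satisfies $J(u,Zu+s\beta\mathbf H)\le sJ_0+\delta$.

**Lemma 5.** We have $\min_{u\in\mathcal U}J(u,Zu)\ge J_0-o_p(1)$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ with the following property. For any sequence of 1-Lipschitz $f$, w.p.a.1 every $u\in\mathcal U$ with $J(u,Zu)\le J_0+\delta$ satisfies $|f(u)-\mathbb E[f(\bar u)]|<2\varepsilon$.

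**Proof of Lemma 1.** We use Thrampoulidis, Oymak and Hassibi (2014, Theorem II.1 and eq. (21)). For compact sets $S_x,S_y$, a continuous function $\psi$, and arrays $\tilde Z,g,\tilde\xi$ of independent standard normals, put

$$P_1=\min_{x\in S_x}\max_{y\in S_y}\{y'\tilde Zx+\psi(x,y)\},\qquad P_2=\min_{x\in S_x}\max_{y\in S_y}\{|x|g'y-|y|\tilde\xi'x+\psi(x,y)\}.$$

Their result is that $\mathbb P\{P_1<v\}\le2\mathbb P\{P_2\le v\}$ for all $v$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P\{P_1>v\}\le2\mathbb P\{P_2\ge v\}$.

By intersecting with growing balls, we may take $\mathcal D$ compact and nonempty. By replacing $\mathcal D$ with its image under $(u,t)\mapsto(Qu,t)$, we may take $Q=I$. Now use the padding device of Miolane and Montanari (2021). Let $S_x=\{(u,\varsigma t):(u,t)\in\mathcal D\}$, let $S_y$ be the unit ball, and let $\psi=-y't$. Extend $Z$ and $\xi$ by $n$ further columns and entries. As $\varsigma\downarrow0$,

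$$P_1\to\min_{\mathcal D}|Zu-t|,\qquad P_2\to\min_{\mathcal D}\big(\big|t-|u|g\big|-\xi'u\big)_+.$$

Both inequalities pass to these limits by the portmanteau theorem. Let $v\downarrow0$.

**Proof of Lemma 2 (i).** Fix $p'\in(\nu,p)$. Regular variation and Potter's bound give

$$\frac nk\mathbb P\{r_1<r\}\to\frac{r^\nu}{m_\nu},\qquad\frac nk\mathbb P\{r_1<r\}\le C(1+r)^{p'},\tag{20}$$

where the bound holds for all $r>0$ and large $n$. Consider the expectation of the sum. The part with $r_i\in[\underline r,\bar r]$ converges to the corresponding integral, because $\mathbb E[\varphi(r,\zeta_1)]$ converges uniformly on that interval. By (20), the other two parts have limits superior of order $\underline r^\nu$ and $\bar r^{p'-p}$. So the expectation converges, with or without the restriction.

The covariance of two summands at lag $j$ is at most $\mathbb E[\varphi(r_1,\zeta_1)^2]$ times the maximal correlation of $V_1$ and $V_{1+j}$. The variance is therefore $O(nk^{-2}\mathbb E[\varphi^2])=O(1/k)$. Finally, (19) follows from

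$$\nu\int_0^\infty(y-r)_+^2r^{\nu-1}dr=\frac{2y_+^{\nu+2}}{(\nu+1)(\nu+2)}.$$

**Proof of Lemma 2 (ii).** Let $\delta=1/(2\nu)$, so that $e^{L\delta}\le\sqrt b$ for large $n$. We have $\ell(x)\le Le^{L\delta-L}x^2/2$ for $x\le\delta$, and $\ell(x)\le1/L$ for $\delta<x\le1$. Since $ne^{-L}/k=b$,

$$\mathbb E[A(t)]\le\frac{Le^{L\delta}}{2b}\mathbb E[\zeta_1^2]+\frac1L\cdot\frac nk\mathbb P\{r_1<\zeta_1/\delta\}.$$

The first term tends to zero, and the second is $O(1/L)$ by (20).

**Proof of Lemma 3.** The map $\xi\mapsto\eta$ is odd and 1-Lipschitz. Oddness gives $\mathbb E[\bar u]=au_*$ and $\mathbb E|\bar u|^2=a^2+c^2q=1$. The Gaussian Poincaré inequality then gives all the claims about $\bar u$ and $|\eta|$. By (10), it remains to show that $\xi'\eta/k\xrightarrow{p}1$. This is immediate if $z=0$.

For $z>0$, let $I$ be the support of $\Sigma^{-1/2}\eta$, and let $\Pi_I$ project on the corresponding columns of $\Sigma^{1/2}$. The Jacobian of $\eta$ is $\Pi_I$ almost everywhere (Zou, Hastie and Tibshirani, 2007). Stein's identity gives $\mathbb E[\#I]=\mathbb E[\xi'\eta]=k$. Summing chi-square moment generating functions over all possible supports,

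$$\mathbb E\exp\{|\Pi_I\xi|^2/4-\#I\log K\}\le(1+\sqrt2/K)^K\le e^{\sqrt2}.$$

By Jensen's inequality, $\mathbb E|\Pi_I\xi|^2\le4k\log K+6$. The Poincaré inequality now gives

$$\mathrm{Var}(\xi'\eta)\le\mathbb E|\eta+\Pi_I\xi|^2=O(k\log K)=o(k^2).$$

**Proof of Lemma 4.** Let $Q=I-FF'$. Condition on $\{V_i\}$ and $ZF$, which are independent of $ZQ$. The set

$$\mathcal D=\{(u,t):u\in\mathcal U,\ J(u,\,t+ZFF'u+s\beta\mathbf H)\le sJ_0+\delta\}$$

is closed and convex. By Lemma 1, it suffices to exhibit w.p.a.1 a point of $\mathcal D$ that satisfies (18). Take

$$u=s\bar u,\qquad\zeta_i=|Qu|g_i+Z_i'FF'u+s\beta H_i,\qquad t_i=|Qu|g_i-(\zeta_i-r_i)_+.$$

Given $\xi$ alone, the $\zeta_i$ are i.i.d. and independent of $\{V_i\}$. Their coefficients $|Qu|$ and $F'u$ converge in probability by Lemma 3. So Lemma 2 applies conditionally on $\xi$, with $\zeta=s\{G+\beta H(U)\}$. By (19) and Lemma 3,

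$$\frac{\big|t-|Qu|g\big|^2}k\xrightarrow{p}\frac{c^2s^{\nu+2}\mathbb E[(G+\beta H(U))_+^{\nu+2}]}{m_{\nu+2}}<c^2s^2,\qquad\frac{\xi'Qu}{\sqrt k}\xrightarrow{p}cs.$$

Thus (18) holds w.p.a.1.

The second argument of $J$ has entries $\min\{\zeta_i,r_i\}$, so its $A$ term is $o_p(1)$ by Lemma 2 (ii). Condition H gives $\alpha N(u_*)\to0$. By (10) and Lemma 3, $\alpha N(\bar u)\le c^2B(1-q)+o_p(1)$. The value of $J$ is therefore at most

$$sB\{-a^2+c^2(1-q)\}+o_p(1)=sJ_0+o_p(1).$$

Finally, $u\in\mathcal U$ w.p.a.1, because $s<2$ and $c^2B(1-q)=\kappa a+J_0<\kappa$.

**Proof of Lemma 5.** Consider all $(u,t)$ that satisfy $u\in\mathcal U$, $J(u,t)\le0$, and (18) with $Q=I$. The error terms below are uniform over these pairs.

Since $\ell''\ge L$ on $[1,\infty)$, we have $\ell(x)\ge L(x-1)_+^2/2$. Also $A(t)\le2\kappa$ by (11). Hence

$$\frac1k\sum_{i:\,r_i\le L^{1/4}}(t_i-r_i)_+^2\le\frac{4\kappa}{\sqrt L}\to0.$$

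By Lemma 2 (i), $k^{-1}\sum_{r_i\le L^{1/4}}(sg_i-r_i)_+^2\xrightarrow{p}c^2s^{\nu+2}$. The convergence is uniform over $s\in[0,2]$ by monotonicity. Take $s=|u|$, and note that $(sg_i-r_i)_+\le|sg_i-t_i|+(t_i-r_i)_+$. The triangle inequality and (18) give

$$\xi'u/\sqrt k\ge c|u|^{1+\nu/2}-o_p(1).$$

By (10), $\alpha N(u)\ge cB(\xi-\eta)'u/\sqrt k$. Since $A\ge0$, $\kappa=Ba$ and $1+\nu/2=c^{-2}$, we conclude that

$$J(u,t)\ge B\{c^2|u|^{1/c^2}-\bar u'u\}-o_p(1).\tag{21}$$

For a unit vector $w$, the function $c^2|u|^{1/c^2}-w'u$ depends only on $(|u|,w'u)$. It has the unique minimizer $u=w$, with value $c^2-1$. Recall that $|\bar u|\xrightarrow{p}1$. So (21) has two consequences.

- For each $\delta>0$, w.p.a.1 none of our pairs has $J\le J_0-\delta$.
- For each $\varepsilon>0$ there is $\delta\in(0,-J_0)$ such that, w.p.a.1, all our pairs with $J\le J_0+\delta$ satisfy $|u-\bar u|\le\varepsilon$. By Lemma 3, they also satisfy $|f(u)-\mathbb E[f(\bar u)]|<2\varepsilon$.

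To finish, apply the first inequality of Lemma 1, conditionally on $\{V_i\}$, to the closed sets

$$\{u\in\mathcal U,\ J\le J_0-\delta\}\quad\text{and}\quad\{u\in\mathcal U,\ J\le J_0+\delta,\ |f(u)-\mathbb E[f(\bar u)]|\ge2\varepsilon\}.$$

## Appendix B. Proofs for other divergences

As before, assume that $\kappa$ converges.

B.1. **Proof of Theorem 3 (i).** Put $u=\Sigma^{1/2}\lambda$. The population criterion is $\psi(u_*'u,|u|)$, where

$$\psi(x,s)=\mathbb E[(1-\kappa x+sVG)_+^p],\qquad|x|\le s.$$

For $s>0$, this function is strictly decreasing in $x$. The map $s\mapsto\psi(s,s)$ is strictly convex, tends to infinity, and has negative slope at zero. So $\psi$ has a unique minimizer $(s_0,s_0)$, with $s_0>0$.

Work on the ball $|u|\le s_0+1$, and cap the loss at a constant. The capped loss is a bounded Lipschitz function of $u'(V_iZ_i-\kappa u_*)$. By symmetrization and contraction, its sample mean is uniformly within $O_p(\sqrt{K/n})$ of its conditional mean given $\{V_i\}$.

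That conditional mean depends on $u$ only through $(x,s)$ and has an $O_p(1)$ Lipschitz constant. It converges pointwise by the maximal correlation bound, and hence uniformly. Let the cap increase. By Dini's theorem, the sample criterion is at least $\psi-o_p(1)$ uniformly on the ball.

At $u=s_0u_*$, the sample criterion converges to $\psi(s_0,s_0)$ by truncation and the same correlation bound. Hence the minimizers over the ball satisfy $(x,s)\xrightarrow{p}(s_0,s_0)$. They are interior w.p.a.1, so they are the global minimizers, and $R^2=x^2/s^2\xrightarrow{p}1$.

B.2. **Proof of Theorem 3 (ii).** Take $k=K$, and keep $b$ and $r_i$. Let $\Lambda=\{n/(Kb)\}^{1/(p-1)}$, and redefine

$$\sigma=\frac\Lambda b,\qquad\ell(x)=\frac{(1+\Lambda x)_+^p-1-p\Lambda x}{p\Lambda^p}.$$

Then $\sigma\to0$, because $p>\nu$. Define $A$ and $J$ from this $\ell$, with $\alpha=0$.

Put $\lambda=\sigma\Sigma^{-1/2}u/(1+\sigma\kappa u_*'u)$. On any fixed ball and for large $n$, this map is a diffeomorphism onto its image, and $R^2(\lambda)=(u_*'u)^2/|u|^2$. Direct calculation gives

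$$\mathbb E_n[(1+\lambda'X)_+^p]=\frac{1+p\sigma\{\mathbb E_n[VZ]'u+A(Zu)\}}{(1+\sigma\kappa u_*'u)^p}.$$

Thus (14) holds on any fixed ball, with $\Phi=(p\sigma)^{-1}\{\mathbb E_n[(1+\lambda'X)_+^p]-1\}$.

Let $A_0(t)=(pK)^{-1}\sum_i(t_i/r_i)_+^p$. For each $\delta>0$ and all $y$,

$$y_+^p\le(1+y)_+^p-1-py\le(1+\delta)y_+^p+C_\delta y^2.$$

It follows that

$$A_0(t)\le A(t)\le(1+\delta)A_0(t)+C_\delta\,\sigma\,\mathbb E_n[V^2t^2].\tag{22}$$

Define $T_n(\rho)=\min\{A_0(t):|t-g|\le\rho\sqrt K\}$. By clipping each $t_i$ to lie between $0$ and $g_i$, we can choose a minimizer with $|t_i|\le|g_i|$. We claim that, for some $C_0>0$,

$$T_n(\rho)\xrightarrow{p}C_0\rho^{-j},\qquad j=2(p/\nu-1),\tag{23}$$

locally uniformly on $(0,\infty)$.

To prove this, let $t_\vartheta(r,y)$ minimize $(t/r)_+^p/p+\vartheta(y-t)^2/2$ over $t$, for $\vartheta>0$. At the minimum, both terms are at most $\min\{(y/r)_+^p/p,\ \vartheta y^2/2\}$, so Lemma 2 (i) applies to each. Also $t_\vartheta(r,y)=t_1(\vartheta^{1/p}r,y)$. For $t_i=t_\vartheta(r_i,g_i)$, a change of variables in the limit integrals gives

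$$|t-g|^2/K\xrightarrow{p}C_1\vartheta^{-\nu/p},\qquad A_0(t)\xrightarrow{p}C_2\vartheta^{1-\nu/p},$$

where $C_1,C_2>0$ are free of $\vartheta$. This $t$ attains $T_n$ at its own radius $|t-g|/\sqrt K$. Since $T_n$ is monotone, eliminating $\vartheta$ proves (23).

Write $s=|u|$, and let $\phi\in[0,\pi]$ be the angle between $u$ and $u_*$. Define

$$\Psi_\delta(s,\phi)=C_0s^p(\sin\phi+\delta)^{-j}-\kappa s\cos\phi,$$

and let $\Psi$ be its increasing limit as $\delta\downarrow0$. For $\phi\in(0,\pi/2)$, the minimum of $\Psi$ over $s$ is a negative constant times $(\cos^p\phi\,\sin^j\phi)^{1/(p-1)}$. For other $\phi$ it is zero. So $\Psi$ has a unique minimizer $(s_0,\phi_0)$, with $s_0>0$ and

$$\cos^2\phi_0=\frac p{p+j}=\Big(1+\frac2\nu-\frac2p\Big)^{-1}.$$

Work on the ball $|u|\le s_0+1$, and use Lemma 1 with $Q=I$, conditionally on $\{V_i\}$.

For the upper bound, let $\xi^\perp$ be the component of $\xi$ orthogonal to $u_*$. Take $u=s_0(\cos\phi_0\,u_*+\sin\phi_0\,\xi^\perp/|\xi^\perp|)$, and let $t$ be $s_0$ times the clipped minimizer for $T_n(\sin\phi_0-\delta)$. Then (18) holds w.p.a.1. By (22) and (23), for small $\delta$ the value $J(u,t)$ lies w.p.a.1 below any given level above $\Psi(s_0,\phi_0)$. The convex part of Lemma 1 gives

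$$\min_uJ(u,Zu)\le\Psi(s_0,\phi_0)+o_p(1).$$

For the lower bound, note that $\xi'u\le s\sqrt K\{\sin\phi+o_p(1)\}$ uniformly. By (22) and (23), for each $\delta>0$, every pair satisfying (18) has $J(u,t)\ge\Psi_\delta(s,\phi)-o_p(1)$, again uniformly. Consider a compact set of $(s,\phi)$ that excludes $(s_0,\phi_0)$. As $\delta\downarrow0$, the minimum of $\Psi_\delta$ on this set increases to that of $\Psi$, which exceeds $\Psi(s_0,\phi_0)$.

By the first part of Lemma 1 and (14), the minimizers of $\Phi$ over the ball therefore satisfy $(s,\phi)\xrightarrow{p}(s_0,\phi_0)$. They are interior w.p.a.1. The criterion is convex in $\lambda$, so they are exactly its global minimizers. Hence $R^2(\hat\lambda_p)\xrightarrow{p}\cos^2\phi_0$.
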